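# THE SIZE OF SEPARABLE CONVEX PROGRAMS FOR COMBINED TRIP GENERATION, TRIP DISTRIBUTION AND TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safwat and Magnanti expressed their combined equilibrium model as a linearly constrained program whose objective is a sum of convex functions of one variable. They use one auxiliary variable per origin and assume $\kappa\le1$, where $\kappa$ is the ratio of the accessibility coefficient to exogenous trip generation. We consider all such programs whose demand part is independent of the network and reproduces the model exactly. For an origin with $n\ge2$ destinations and $\kappa>1$, they need at least $n-1$ auxiliary variables, and at least a constant times $n\ln(2\kappa)$. We also show that $O(n\min\{\kappa,\ln(n\kappa)\})$ auxiliary variables suffice. The bounds agree within a constant factor when $\kappa$ is bounded and when $\kappa\ge n$.

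## 1. INTRODUCTION

Since Beckmann, McGuire and Winsten [1956], transportation equilibria have usually been computed by minimizing a sum of convex functions of single variables subject to linear constraints. Rockafellar [1984] calls such problems monotropic programs; we call them *separable convex programs*. Each variable in such a program behaves like the flow on a link with its own nondecreasing cost. Three lines of research bear on how much travel behavior this form can hold.

The first enlarges the model while keeping the form. Evans [1976] added trip distribution, and Florian and Nguyen [1978] added modal split. In the simultaneous transportation equilibrium model (STEM) of Safwat and Magnanti [1988], origin $i$ generates $\alpha S_i+E_i$ trips, where $S_i$ is its accessibility. Treating $S_i$ as one additional variable gives a separable convex program, provided that $\alpha\le E_i$.

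The second keeps convexity but does not insist on separability, as in the hierarchical logit formulations of Oppenheim [1995] and of Kim, Samaranayake and Wischik [2023]. For this purpose the restriction $\alpha\le E_i$ is unnecessary, as we recall in Section 2. This leaves open whether separability requires it.

The third studies auxiliary variables in optimization generally. Yannakakis [1991] related the size of linear formulations to nonnegative factorizations. Ben-Tal and Nemirovski [2001] found polyhedral approximations of optimal order for the second-order cone. Fawzi, Saunderson and Parrilo [2019] and Ye and Xie [2021] gave small conic approximations of the logarithm, and the latter also proved lower bounds. Those constructions are approximate and grow as the error tends to zero. Those lower bounds do not apply here, because a separable convex program can use an entire logarithm or entropy function at the cost of one variable.

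We determine how far the Safwat–Magnanti formulation can be extended when arbitrary convex functions of one variable and arbitrary linear equations are allowed. Their hypothesis marks a sharp threshold. One auxiliary variable suffices when $\alpha\le E_i$, but an origin with $n$ destinations needs at least $n-1$ as soon as $\alpha>E_i$. Exact formulations nevertheless exist for every finite ratio $\alpha/E_i$, and once this ratio is at least $n$ their least size has order $n\ln(\alpha/E_i)$. We know of no earlier lower bound of this kind for a travel demand model, and of no earlier exact formulation of logarithmic size.

Section 2 recalls the model. Section 3 defines the class of programs and states the main theorem, and Section 4 proves it. Section 5 treats special and limiting cases, and Section 6 describes what remains open.

## 2. THE EQUILIBRIUM MODEL

Demand in STEM is specified origin by origin, so we usually omit the origin's index. We write:

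- $n\ge2$, the number of destinations accessible from the origin;
- $u_j$, the least travel cost to destination $j$;
- $v_j=A_j-\theta u_j$, the measured utility of $j$, where $A_j$ is its attraction and $\theta>0$;
- $L(v)=\ln\sum_j e^{v_j}$, the logsum;
- $\alpha>0$ and $E>0$, the trip generation parameters, and $\kappa=\alpha/E$.

Constants implied by $O(\cdot)$ are absolute.

### 2.1 TRIP GENERATION AND TRIP DISTRIBUTION

Accessibility, trip generation and trip distribution are given by
$$S(v)=\max\{0,L(v)\},\qquad G(v)=\alpha S(v)+E,\qquad T_j(v)=G(v)\,e^{v_j-L(v)}.\tag{2.1}$$
For $t\ge0$ with $|t|=\sum_jt_j\ge E$, put
$$f(t)=\sum_jt_j\ln\frac{t_j}{|t|}+\frac{(|t|-E)^2}{2\alpha},\tag{2.2}$$
and put $f=+\infty$ elsewhere. By the standard joint convexity of relative entropy, $f$ is closed and convex for every $\alpha>0$. Maximizing $v\cdot t-f(t)$, first over the shares $t/|t|$ and then over $|t|$, gives the unique solution $T(v)$. Thus $T=\nabla f^*$, where $f^*$ is the convex conjugate.

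### 2.2 MODAL SPLIT AND TRAFFIC ASSIGNMENT

Mode and route are chosen together as a path in a multimodal network. Each link has a continuous, nonnegative, nondecreasing cost $C_a(F_a)$. For path flows $H\ge0$ with link flows $F_a$, let
$$\phi(H)=\sum_a\int_0^{F_a}C_a(w)\,dw.$$
An *equilibrium* routes the demands (2.1) on least-cost paths, with the demands evaluated at the resulting costs. The demands are continuous and bounded for $u\ge0$, so Kakutani's fixed point theorem gives an equilibrium for every $\alpha$.

## 3. EQUIVALENT SEPARABLE CONVEX PROGRAMS

A *block with $m$ auxiliary variables* consists of an affine subspace $\mathcal A\subseteq\mathbb R^{n+m}$ and closed proper convex functions $g_1,\dots,g_{n+m}:\mathbb R\to\mathbb R\cup\{+\infty\}$. The first $n$ coordinates of $z\in\mathbb R^{n+m}$ are the trips $t$, and the domains of $g_1,\dots,g_n$ lie in $[0,\infty)$. Bounds on single variables are free, and any other linear inequality costs one slack variable.

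The block is *exact* if, for every $v\in\mathbb R^n$, the problem
$$\Phi(v)=\max\Big\{v\cdot t-\sum_rg_r(z_r):\ z\in\mathcal A\Big\}\tag{3.1}$$
has an optimal solution and every optimal solution has $t=T(v)$. A block may depend in any way on $n$, $\alpha$ and $E$. Given a block for each origin $i$, consider the program

$$\text{(SP)}\qquad\text{Minimize }\ \frac1\theta\sum_i\Big[\sum_rg_{ir}(z_{ir})-\sum_jA_jt_{ij}\Big]+\phi(H)$$

subject to $z^i\in\mathcal A_i$, $H\ge0$, and the requirement that the flows on paths from $i$ to $j$ sum to $t_{ij}$.

Exactness is precisely what makes (SP) equivalent to STEM for all networks and attractions. It is necessary because (SP) reduces to (3.1) on a network of direct links with constant costs. To see that it is sufficient, take any equilibrium, with trips $t^*$ and costs $u^*$. On the feasible set, the objective equals
$$\frac1\theta\sum_i\Big[\sum_rg_{ir}(z_{ir})-\sum_j(A_j-\theta u^*_{ij})t_{ij}\Big]+\Big[\phi(H)-\sum_{i,j}u^*_{ij}\sum_{p:\,i\to j}H_p\Big].$$
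The first part is minimized at the trips $t^*$ and at no others. The second is minimized over $H\ge0$ exactly when Wardrop's conditions hold with costs $u^*$. Hence the optimal trips and flows are the equilibria.

The program (ECP) of Safwat and Magnanti uses $g_j(t_j)=t_j\ln t_j-t_j$ and one auxiliary variable $S\ge0$, with $|t|=\alpha S+E$ and
$$g_{n+1}(S)=\tfrac\alpha2S^2+\alpha S-(\alpha S+E)\ln(\alpha S+E).\tag{3.2}$$
These terms sum to $f(t)-E$, and (3.2) is convex exactly when $\kappa\le1$.

Let $m^*(n,\kappa)$ be the least number of auxiliary variables in an exact block. Rescaling trips shows that it depends on $\alpha$ and $E$ only through $\kappa$.

**THEOREM 3.1 (SIZE):** *There are absolute constants $c,C>0$ such that, for all $n\ge2$:*

*(i) if $0<\kappa\le1$, then $m^*(n,\kappa)=1$;*

*(ii) if $\kappa>1$, then*
$$\max\{n-1,\ c\,n\ln(2\kappa)\}\ \le\ m^*(n,\kappa)\ \le\ C\,n\min\{\kappa,\ \ln(n\kappa)\}.$$

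## 4. DERIVATION OF RESULTS

We first prove the two lower bounds. We then give an algebraic certificate for exact blocks and use it to prove the two upper bounds.

### 4.1 LOWER BOUNDS

**PROPOSITION 4.1** *An exact block has $m\ge1$. If $\kappa>1$, it has $m\ge n-1$.*

PROOF: Let $\Psi(t)$ be the infimum of $\sum_{r>n}g_r(z_r)$ over the points of $\mathcal A$ with trips $t$. The convex function $\tilde f(t)=\sum_{j\le n}g_j(t_j)+\Psi(t)$ has conjugate $\Phi$. Since $T(v)=\nabla f^*(v)$ is a subgradient of $\Phi$ at every $v$, the difference $\Phi-f^*$ is constant. So the closure of $\tilde f$ is $f$ plus a constant, and the same is true of $\tilde f$ itself on the open set $U=\{t>0:|t|>E\}$.

In particular $\dim\mathcal A\ge n$. The vectors $d$ for which $(d,0)$ is parallel to $\mathcal A$ therefore form a space of dimension at least $n-m$, and $\Psi$ is constant along this space.

At almost every $t\in U$, each $g_j$ has a second-order expansion at $t_j$, and hence so does $\Psi$ at $t$. Its Hessian $M$ is positive semidefinite and has rank at most $m$. By (2.2), every off-diagonal entry of $M$ equals $1/\alpha-1/|t|$. Choosing $|t|\ne\alpha$ gives $m\ge1$.

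If $\kappa>1$, choose $E<|t|<\alpha$. All off-diagonal entries are then negative. The Perron–Frobenius theorem, applied to $\lambda I-M$ for large $\lambda$, shows that the least eigenvalue of $M$ is simple. Thus $M$ has rank at least $n-1$. $\square$

The second bound needs much less than exactness. It uses the familiar count of faces of a lifted polyhedron (see Ben-Tal and Nemirovski [2001] and Goemans [2015]). The additional step is to extract polyhedra from a block whose functions are arbitrary.

**PROPOSITION 4.2** *Let $k>0$ and $0\le E\le\alpha/k$. Suppose that, for every $v$, problem (3.1) has an optimal solution with $G(v)/2\le|t|\le2G(v)$. Then, for an absolute constant $k_0$,*
$$m\ge\tfrac1{10}\lfloor n/2\rfloor\ln(k/k_0).$$

PROOF: Let $v^0=-(\ln n)\mathbf 1$ and $Q=v^0+[-1,1]^n$, so that $L(v^0)=0$ and $L\le1$ on $Q$. Let $z^0$ be optimal at $v^0$, with trips $t^0$ satisfying $|t^0|\le2E$. Optimal trip vectors are subgradients of $\Phi$, so
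$$D(v)=\Phi(v)-\Phi(v^0)-t^0\cdot(v-v^0)\ge0.$$
Put $\beta=4\alpha/k$.

*Level sets.* If $v\in Q$ and $L(v)=0$, some optimal $t$ at $v$ has $|t|\le2E$. Hence
$$D(v)\le(t-t^0)\cdot(v-v^0)\le4E\le\beta.\tag{4.1}$$
If $v\in Q$ and $L=L(v)>0$, integration from $v-L\mathbf 1$ to $v$ gives
$$D(v)\ge\int_0^L(\alpha s/2-2E)\,ds\ge\alpha L^2/4-2E.$$
Consequently
$$v\in Q\ \text{ and }\ D(v)\le2\beta\quad\text{imply}\quad L(v)\le\sqrt{40/k}.\tag{4.2}$$

*Duality.* Write $g(z)=\sum_r g_r(z_r)$. If a coordinate is constant on $\mathcal A\cap\operatorname{dom}g$, restrict its function to that value; this does not change (3.1). Each other coordinate $z_r$ is interior to $\operatorname{dom}g_r$ at some feasible point. Averaging these points shows that $\mathcal A$ meets the relative interior of $\operatorname{dom}g$.

Under this condition, the conjugate of the sum of $g$ and the indicator of $\mathcal A$ is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar [1970], Theorem 16.4). With $\mathcal A_0$ the linear space parallel to $\mathcal A$, this gives
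$$D(v)=\min\Big\{\sum_r\gamma_r(w_r):\ w-(v,0)\perp\mathcal A_0\Big\},$$
where $\gamma_r(s)=g_r^*(s)+g_r(z_r^0)-z_r^0s$ is closed, convex and nonnegative.

*Polytopes.* Put $N=n+m$. There are at most $4^N$ nonnegative integer vectors $\nu\in\mathbb Z^N$ with $\sum_r\nu_r\le N$. For each, consider the pairs $(v,w)$ satisfying
$$v\in Q,\qquad w-(v,0)\perp\mathcal A_0,\qquad\gamma_r(w_r)\le(\nu_r+1)\beta/N\ \text{ for all }r.$$
Each of the last conditions confines $w_r$ to a closed interval. The system thus consists of linear equations and $n+N$ interval constraints, and defines a polyhedron with at most $3^{n+N}$ nonempty faces. Its projection $P_\nu$ on the $v$ coordinates is a polytope with at most that many vertices. Together the $P_\nu$ have at most $12^m36^n$ vertices.

On every $P_\nu$ we have $D\le2\beta$. Conversely, each $v\in Q$ with $D(v)\le\beta$ lies in some $P_\nu$: take an optimal $w$ and $\nu_r=\lfloor N\gamma_r(w_r)/\beta\rfloor$.

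*Counting.* Let $p$ be a probability vector with $1/2\le np_j\le3/2$ for all $j$. By (4.1), $\ln p$ lies in some $P_\nu$. That polytope has a vertex $\hat v$ with $p\cdot\hat v\ge p\cdot\ln p$. By (4.2), the logit shares $\hat p_j=e^{\hat v_j-L(\hat v)}$ satisfy
$$\sum_jp_j\ln(p_j/\hat p_j)\le L(\hat v)\le\sqrt{40/k}.$$
Pinsker's inequality says that the left side is at least $\frac12\|p-\hat p\|_1^2$. So $\|p-\hat p\|_1\le\rho=(160/k)^{1/4}$.

Let $d=\lfloor n/2\rfloor\ge n/3$. The first $d$ coordinates of $p$ can be chosen freely in a cube of side $1/n$, by setting $p_{d+j}=2/n-p_j$ and any remaining coordinate equal to $1/n$. This cube is therefore covered by at most $12^m36^n$ balls of $\ell_1$ radius $\rho$. Each has volume $(2\rho)^d/d!\le(2e\rho/d)^d$. It follows that $12^m36^{3d}\ge(6e\rho)^{-d}$. Since $4\ln12<10$, the claim holds with $k_0=160(6e)^436^{12}$. $\square$

### 4.2 A CERTIFICATE FOR EXACT BLOCKS

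From now on we take $E=1$, so that $\alpha=\kappa$ and $G\ge1$.

A *kernel* is a real function of a pair $(v,v')$ of utility vectors. For a function $a$ on $\mathbb R^n$ we write $a$ for $a(v)$, $a'$ for $a(v')$, and $\Delta a=a'-a$. Primes never denote derivatives. Two kernels are *equivalent*, written $\equiv$, if they differ by a kernel of the form $c_1(v)+c_2(v')$.

Define the *bracket* $[z,w]=-zw'$. It is bilinear, and adding a constant to either entry gives an equivalent kernel. A bracket is *monotone* if $\Delta z\,\Delta w\ge0$ for all pairs $(v,v')$. This holds, for example, when $z$ and $w$ are nondecreasing functions of one common quantity.

We write $K_1\succeq_mK_2$ if $K_1-K_2$ is equivalent to a sum of at most $m$ monotone brackets. Such relations can be multiplied by positive constants. They can also be added or chained, in which case their subscripts add. Note that $(\Delta z)^2\equiv2[z,z]\succeq_10$.

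The next proposition adapts the factorization argument of Yannakakis [1991], with the monotone characteristics of Minty [1960] in place of nonnegative variables.

**PROPOSITION 4.3** *If $\Theta=\sum_j[T_j,v_j]\succeq_m0$, then there is an exact block with at most $m$ auxiliary variables.*

PROOF: There are monotone brackets $[z_r,w_r]$ such that
$$v'\cdot T(v)-w(v')\cdot z(v)=c_1(v)+c_2(v').$$
We may shift $w$ so that $w(0)=0$. Setting $v'=0$ then shows that $c_1$ is constant. Let $\mathcal A$ be the affine hull of the points $(T(v),z(v))$. For each $v'$, the linear function $v'\cdot t-w(v')\cdot z$ is constant on $\mathcal A$.

Every monotone subset of $\mathbb R^2$ lies in the graph of the subdifferential of a closed proper convex function (Rockafellar [1970], Section 24). Give the $r$th auxiliary variable a function $g_{n+r}$ with $w_r(v)\in\partial g_{n+r}(z_r(v))$ for all $v$. Give each trip variable the indicator function of $[0,\infty)$.

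At $v'$, the objective of (3.1) on the feasible set is a constant plus $\sum_r\big(w_r(v')z_r-g_{n+r}(z_r)\big)$. The point $(T(v'),z(v'))$ maximizes every term, so it is optimal. Thus the finite convex function $\Phi$ has the continuous selection of subgradients $T$, and is differentiable. Every optimal trip vector is a subgradient, so it equals $T(v')$. $\square$

By (2.1), $v_j=\ln T_j-\ln G+L$. Both $G$ and $L-G/\kappa$ are nondecreasing functions of $L$. Therefore
$$\Theta\succeq_1\Theta_0=\sum_j[T_j,\ln T_j]-[G,\ln G]+\kappa^{-1}[G,G].\tag{4.3}$$

**PROPOSITION 4.4** *If $\kappa>1$, then $\Theta_0\succeq_{O(n\kappa)}0$.*

PROOF: For positive functions $a,b$ and an integer $k\ge1$, put $z_i=\binom ki a^ib^{k-i}(a+b)^{1-k}$. Then $\sum_iz_i=a+b$ and $\sum_iiz_i=ka$. Expanding $\ln z_i$ gives
$$[a,\ln a]+[b,\ln b]-\Big(1-\frac1k\Big)[a+b,\ln(a+b)]\equiv\frac1k\sum_{i=0}^k[z_i,\ln z_i]\succeq_{k+1}0.\tag{4.4}$$

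As in the tower of variables of Ben-Tal and Nemirovski [2001], merge groups of destinations in pairs until one group remains. After round $\ell$ there are $\lceil n/2^\ell\rceil\le2n/2^\ell$ groups. Let $\Lambda_\ell$ be the sum of $[a,\ln a]$ over their trip totals $a$.

With $k_\ell=\lceil2\kappa\ell^2\rceil$, relation (4.4) gives $\Lambda_{\ell-1}\succeq(1-1/k_\ell)\Lambda_\ell$ using $O(n\kappa\ell^22^{-\ell})$ brackets. An unpaired group needs just one. Hence
$$\Lambda_0\succeq_{O(n\kappa)}\lambda[G,\ln G],\qquad\lambda=\prod_\ell(1-1/k_\ell)\ge1-1/\kappa.$$
The rest of $\Theta_0$ is $[G,\,G/\kappa-(1-\lambda)\ln G]$, which is monotone because $G\ge1$. $\square$

### 4.3 TWO TOOLS

To reach logarithmic size, we remove most of the entropy kernel by means of nonnegative products. We then absorb the small remainder, exactly, into a reserve of quadratic terms. Paying for rapid oscillations of small amplitude out of such a reserve is reminiscent of Nash [1954].

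A *nonnegative product* is a kernel $ab'$ with $a,b\ge0$. A kernel has *amplitude $\beta$* if it is equal, and not merely equivalent, to a sum of $O(1)$ products $ab'$ with $\sup|a|\sup|b|=O(\beta)$.

**PROPOSITION 4.5**

*(a) If $\varphi$ and $\psi$ are 1-Lipschitz on the range of $z$, then $\frac12(\Delta z)^2\succeq_2\pm[\varphi(z),\psi(z)]$. In particular, $(\Delta z)^2\succeq_2(\Delta\varphi(z))^2$.*

*(b) If $K$ is a sum of $m$ nonnegative products and vanishes when $v=v'$, then $K\succeq_m0$.*

*(c) Let $\xi_1,\xi_2$ be functions and $\eta>0$. Suppose that $K$ has amplitude $\beta$, and vanishes whenever $\Delta\xi_1$ and $\Delta\xi_2$ are both within $\eta/2$ of $8\eta\mathbb Z$. Then*
$$O(\beta\eta^{-2})\big((\Delta\xi_1)^2+(\Delta\xi_2)^2\big)\succeq_{O(1)}\pm K.$$

PROOF: For (a), we have
$$[z+\varphi,z+\psi]+[z-\varphi,z-\psi]=2[z,z]+2[\varphi,\psi],$$
and both brackets on the left are monotone. Replacing $\psi$ by $-\psi$ gives the other sign.

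For (b), each product has $ab=0$, so $ab'=[a,-b]$ is monotone.

For (c), cut the circle $\mathbb R/8\eta\mathbb Z$ into 64 equal arcs, and classify $v$ by the arcs containing $\xi_1$ and $\xi_2$. It suffices to treat the restriction of $K$ to one pair of classes on which it is not identically zero. For some $i$, the two arcs for $\xi_i$ are then at least $\eta/4$ apart. Choose an $(8/\eta)$-Lipschitz function $z$ of $\xi_i$ that equals $1$ on the first arc and $-1$ on the second. Let $z_+$ and $z_-$ be its positive and negative parts.

After division by $O(\beta)$, each product in the restricted kernel can be written $ab'$ with $|a|\le z_+$ and $|b|\le z_-$. By (b),
$$z_+z_-'\pm ab'=\tfrac12(z_++a)(z_-\pm b)'+\tfrac12(z_+-a)(z_-\mp b)'\succeq_20.$$
By (a), $32\eta^{-2}(\Delta\xi_i)^2\succeq_2z_+z_-'$. Summing over products and pairs of classes proves (c). $\square$

Define the Taylor remainders
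$$s_2(d)=e^d-1-d,\qquad s_3(d)=s_2(d)-d^2/2.$$
Let $\pi_0,\pi_1,\pi_2,\pi_3$ be the functions $1,\ d,\ d^2/2,\ s_3(d)$, whose sum is $e^d$. Expanding $e^{-a}e^b$ gives
$$s_3(b-a)=\sum_{i+k\ge3}\pi_i(-a)\,\pi_k(b).\tag{4.5}$$
On $|d|\le4h\le1$, the function $h^{-i}\pi_i(d)$ is $O(1)$ and is $O(1/h)$-Lipschitz. In particular, $s_3(b'-a)$ has amplitude $h^3$ whenever $|a|,|b|\le4h$.

**PROPOSITION 4.6** *Let $x$ be a function with $|x|\le X$, where $X\ge1$. Let $h\le1/32$ be a power of two, and let $\zeta=\operatorname{dist}(x,2h\mathbb Z)$. Then*
$$s_2(\Delta x)=N+\tfrac12(\Delta\zeta)^2+B,$$
*where:*

- *$N$ is a sum of $O(X+\ln(1/h))$ nonnegative products and vanishes when $v=v'$;*
- *$B$ has amplitude $h^3$, and $B=s_3(d)$ whenever $\Delta x\in d+8h\mathbb Z$ with $|d|\le2h$.*

PROOF: Consider the scales $\eta=h,2h,\dots,\eta_0$, where $\eta_0=1/32$. At scale $\eta$, write $x=(i+\omega)\eta$ with $i$ an integer and $0\le\omega<1$. Call a pair *close* if $i'-i$ is congruent modulo 8 to some $k$ with $|k|\le2$, and in that case put $d_\eta=(k+\omega'-\omega)\eta$. Define
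$$K_\eta=\begin{cases}s_2(d_\eta)&\text{for close pairs,}\\ \frac32\eta^2&\text{otherwise.}\end{cases}$$
Then
$$s_2(\Delta x)=\big(s_2(\Delta x)-K_{\eta_0}\big)+\sum_{h\le\eta<\eta_0}(K_{2\eta}-K_\eta)+K_h.\tag{4.6}$$
We use the facts that $0.45d^2\le s_2(d)\le0.55d^2$ for $|d|\le5\eta_0$, and that $s_2$ increases away from $0$ on both sides.

*A factoring criterion.* Suppose the vectors $v$ are divided into $q$ classes. Suppose that, for each class and each $v'$, a kernel is given by a function $\psi(\omega)\ge0$ in the span of $1,\omega,e^{-\eta\omega}$, with $\max\psi\le O(1)\min\psi$ on $[0,1]$. We claim that the kernel is a sum of $O(q)$ nonnegative products.

Write $\psi=c_0+c_1\omega+c_2\sigma(\omega)$, where $\sigma(\omega)=\eta^{-2}s_2(-\eta\omega)$. The function $\sigma$ is 1-Lipschitz and tends uniformly to $\omega^2/2$ as $\eta\to0$. By compactness, $|c_1|+|c_2|=O(\max\psi)$ uniformly in $\eta$. So $\delta(|c_1|+|c_2|)\le\min\psi$ for an absolute $\delta>0$.

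Cut $[0,1)$ into $O(1)$ intervals of length at most $\delta$. On the interval starting at $\omega_0$, the function $\psi$ is a nonnegative combination of the five nonnegative functions
$$1,\qquad\delta\pm(\omega-\omega_0),\qquad\delta\pm(\sigma(\omega)-\sigma(\omega_0)).$$
These do not depend on $v'$, which proves the claim.

*The first term of (4.6).* Use the $O(X)$ values of $i$ at scale $\eta_0$ as classes.

- If $|i'-i|\le2$, the term is zero.
- If $3\le|i'-i|\le5$, then $s_2(\Delta x)\ge1.8\eta_0^2$ and $K_{\eta_0}=1.5\eta_0^2$.
- If $|i'-i|\ge6$, then $s_2(\Delta x)\ge11\eta_0^2$ and $K_{\eta_0}\le5\eta_0^2$.

In the last two cases the term lies between $s_2(\Delta x)/6$ and $s_2(\Delta x)$. Since $\ln s_2(d)$ has bounded derivative on $|d|\ge2\eta_0$, the criterion applies.

*The middle terms.* For $K_{2\eta}-K_\eta$, use as classes the 16 residues modulo 16 of the index $i$ at scale $\eta$. Let $k$ be congruent to $i'-i$ modulo 16, with $|k|\le8$.

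- If $|k|\le2$, the pair is close at both scales and $d_{2\eta}=d_\eta$, so the term is zero.
- If $3\le|k|\le5$, then $K_\eta=1.5\eta^2$. Either $K_{2\eta}=6\eta^2$ or $|d_{2\eta}|\ge2\eta$, so $K_{2\eta}\ge1.8\eta^2$.
- If $6\le|k|\le8$, the pair is not close at scale $2\eta$. Thus $K_{2\eta}=6\eta^2$, while $K_\eta\le5\eta^2$.

In the last two cases the term lies between $0.3\eta^2$ and $20\eta^2$. By the criterion, each middle term is a sum of $O(1)$ nonnegative products.

*The last term.* Let $B=s_3(d_h)$ for pairs that are close at scale $h$, and $B=0$ otherwise. Applying (4.5) to each pair of residues modulo 8 shows that $B$ has amplitude $h^3$. If $\Delta x\in d+8h\mathbb Z$ with $|d|\le2h$, the pair is close and $d_h=d$.

It remains to factor $K_h-B-\frac12(\Delta\zeta)^2$ on each pair of residues. For close pairs it equals $\frac12\big(d_h^2-(\Delta\zeta)^2\big)$. This is nonnegative because $\zeta$ is a 1-Lipschitz function of $x$ with period $2h$. It is also affine in $\omega$, so it is a nonnegative combination of $\omega$ and $1-\omega$. For other pairs it equals
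$$\tfrac12(h^2-\zeta^2)+\tfrac12(2h^2-\zeta'^2)+\zeta\zeta',$$
which is a sum of three nonnegative products.

Let $N$ be the sum of all the products obtained. It vanishes when $v=v'$ because $s_2(\Delta x)$, $\Delta\zeta$ and $B$ do. $\square$

### 4.4 AN EXACT BLOCK OF LOGARITHMIC SIZE

**PROPOSITION 4.7** *Let $R\ge2$. Suppose that the functions $y_1,\dots,y_n$ and their sum $Y$ take values in $[1/R,R]$. Then*
$$\sum_j\Big([y_j,\ln(y_j/Y)]+R^{-1}[y_j,y_j]+R^{-1}[Y,Y]\Big)\succeq_{O(n\ln R)}0.\tag{4.7}$$

PROOF: Put $x_j=\ln(y_j/Y)$. Since $\sum_jy_je^{\Delta x_j}=Y$, we have
$$\sum_j[y_j,x_j]\equiv\sum_jy_j\,s_2(\Delta x_j).$$
Fix $j$ and omit it from the notation. Let $h\le1/32$ be a power of two, to be chosen last. Multiply the identity of Proposition 4.6 by $y$ and apply Proposition 4.5(b) to $yN$. This gives
$$y\,s_2(\Delta x)\succeq_{O(\ln(R/h))}\tfrac12y(\Delta\zeta)^2+yB.\tag{4.8}$$
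We bound the two terms on the right from below. Put
$$r=\sqrt y,\qquad\xi_1=\ln y,\qquad\xi_2=-\ln Y,\qquad\Gamma=(\Delta y)^2+(\Delta Y)^2,$$
so that $x=\xi_1+\xi_2$.

*Step 1: Rules for absorbing errors.* Call a kernel $K$ *moderate* if $R^{O(1)}h^{-2}\Gamma\succeq_{O(1)}\pm K$, and *negligible* if $h^{-3}K$ is moderate. Call a function $a$ *tame* if $|a|\le R^{O(1)}$ and $(\Delta a)^2$ is moderate. The rules below are used a bounded number of times for each $j$, so all constants remain absolute.

Proposition 4.5(a) and the identity
$$2(\Delta a)^2+2(\Delta b)^2-(\Delta(a+b))^2=(\Delta(a-b))^2$$
have two consequences. First, a function of any one of $r,\xi_1,\xi_2,x$ is tame if it is $O(1/h)$-Lipschitz and bounded by $R^{O(1)}$. Second, sums and squares of tame functions are tame, and hence so are products.

We also need the following rule:
$$c\,\tilde c'\,\Delta a\,\Delta b\ \text{ is moderate whenever }a,b,c,\tilde c\text{ are tame.}\tag{4.9}$$
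Since $\tilde c'\Delta a=\Delta(\tilde ca)-a\Delta\tilde c$, it suffices to prove this for $\tilde c=1$. Expansion gives
$$c\,\Delta a\,\Delta b\equiv\big([ab,c]+[ac,b]+[bc,a]\big)-\big([ab,c]+[c,ab]\big).$$
The first group equals $\frac18\sum\varepsilon_1\varepsilon_2[z^2,z]$, summed over $z=c+\varepsilon_1a+\varepsilon_2b$ with $\varepsilon_1,\varepsilon_2=\pm1$. The second equals $\frac12\sum\varepsilon[z,z]$, summed over $z=c+\varepsilon ab$ with $\varepsilon=\pm1$. Each $z$ is tame, so Proposition 4.5(a) proves (4.9).

*Step 2: Periodic coordinates.* For a scale $\eta>0$ and $k=0,\dots,7$, define
$$\chi_k(\xi)=\max\{0,\ 1-\eta^{-1}\operatorname{dist}(\xi,k\eta+8\eta\mathbb Z)\}.$$
These eight functions sum to one. Let $\lambda_k(\xi)$ be the 1-Lipschitz triangular wave of period $8\eta$ that equals $\xi-k\eta$ for $|\xi-k\eta|\le2\eta$. Then $|\lambda_k|\le2\eta$, and
$$\Delta\lambda_k(\xi)=d\quad\text{if }\ \chi_k(\xi)>0,\ \ \Delta\xi\in d+8\eta\mathbb Z\ \text{ and }\ |d|\le\eta.\tag{4.10}$$

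*Step 3: The weighted square.* Since $\Delta(r\zeta)=r\Delta\zeta+\zeta'\Delta r$, we have
$$y(\Delta\zeta)^2=(\Delta(r\zeta))^2-W\Delta r,\qquad W=\zeta'\big(r\Delta\zeta+\Delta(r\zeta)\big).$$
The kernel $W$ has amplitude $Rh^2$.

At scale $\eta$, let $\Pi_\eta=\sum_k\chi_k(r)\,\Delta\lambda_k(r)$. This kernel has amplitude $\eta$, and by (4.10) it equals $\Delta r$ once $\eta\ge R$. Therefore
$$\Delta r=\Pi_h+\sum_{\eta=2h,4h,\dots}(\Pi_\eta-\Pi_{\eta/2}),$$
with $O(\ln(R/h))$ nonzero terms.

By (4.10), $\Pi_\eta-\Pi_{\eta/2}$ vanishes when $\Delta r$ is within $\eta/2$ of $8\eta\mathbb Z$. Proposition 4.5(c), with both functions equal to $r$, gives
$$O(Rh^2/\eta)(\Delta r)^2\succeq_{O(1)}W(\Pi_\eta-\Pi_{\eta/2}).$$
The coefficients on the left sum to $O(Rh)$, and $R(\Delta y)^2\succeq_2(\Delta r)^2$. The remaining kernel $W\Pi_h$ is negligible by (4.9), because $r$, $\zeta/h$, $\chi_k(r)$ and $\lambda_k(r)/h$ are tame at scale $h$. Hence
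$$y(\Delta\zeta)^2\succeq_{O(\ln(R/h))}-hR^{O(1)}\Gamma.\tag{4.11}$$

*Step 4: The remainder.* At scale $h$, put $p_k=\lambda_k(\xi_1)$ and $q_l=\lambda_l(\xi_2)$, and define
$$B^*=\sum_{k,l}\chi_k(\xi_1)\chi_l(\xi_2)\,s_3(\Delta p_k+\Delta q_l).$$
By (4.5), $B^*$ has amplitude $h^3$. By (4.10) and Proposition 4.6, it equals $B$ when $\Delta\xi_1$ and $\Delta\xi_2$ are both within $h$ of $8h\mathbb Z$. Parts (c) and (a) of Proposition 4.5 now show that $y(B-B^*)$ is negligible.

Next apply the identity
$$s_3(d_1+d_2)=s_3(d_1)+s_3(d_2)+\big\{(e^{d_1}-1)(e^{d_2}-1)-d_1d_2\big\}$$
to each term of $B^*$. For $p$ equal to any $p_k$ or $q_l$,
$$e^{\Delta p}-1=\Delta p+(e^{-p}-1)\Delta p+e^{-p}\Delta s_2(p).$$
The functions $p/h$, $e^{-p}$, $(e^{-p}-1)/h$ and $s_2(p)/h^2$ are tame. When the expression in braces is expanded, the product $\Delta p_k\Delta q_l$ cancels. Each of the other eight terms is $h^3$ times a kernel of the form (4.9). So, up to a negligible kernel, $yB$ equals
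$$y\sum_k\chi_k(\xi_1)s_3(\Delta p_k)\ +\ y\sum_l\chi_l(\xi_2)s_3(\Delta q_l).\tag{4.12}$$

By (4.5), the first term of (4.12) is $h^3$ times a sum of $O(1)$ products $\varphi(y)\psi(y')$, in which $\varphi$ and $\psi$ are $R^{O(1)}/h$-Lipschitz. It is negligible by Proposition 4.5(a).

The second term involves both $y$ and $Y$, so we first add it over all destinations. This replaces the weight $y$ by $\sum_jy_j=Y$. The total depends only on $Y$ and $Y'$, and is negligible by the argument just given.

*Step 5: Choice of $h$.* Summing (4.8), (4.11) and the bounds of Step 4 over $j$, we obtain
$$\sum_j[y_j,x_j]\succeq_{O(n\ln(R/h))}-hR^{C_1}\sum_j\big([y_j,y_j]+[Y,Y]\big)$$
for an absolute constant $C_1$. Let $h$ be the largest power of two not exceeding $\min\{1/32,R^{-C_1-1}\}$. This proves (4.7). $\square$

It remains to reduce the unbounded demands of STEM to the bounded setting of Proposition 4.7.

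**PROPOSITION 4.8** *If $\kappa>1$, then $\Theta_0\succeq_{O(n\ln(n\kappa))}0$.*

PROOF: Put $\bar T_j=\min\{T_j,\kappa\}$ and $\bar G=\sum_j\bar T_j$, so that $1\le\bar G\le n\kappa$. Define
$$\mu(s)=\begin{cases}\ln(s/\kappa)+1-s/\kappa&\text{for }s\le\kappa,\\0&\text{for }s\ge\kappa.\end{cases}$$
Either $G=\bar G$ or both are at least $\kappa$, so $\mu(G)=\mu(\bar G)$. The function $\ln(T_j/\bar T_j)$ is nondecreasing in $T_j$, and $\mu(G)-\ln G+G/\kappa$ is nondecreasing in $G$. Hence
$$\Theta_0\succeq_{n+1}\sum_j[T_j,w_j],\qquad w_j=\ln(\bar T_j/\kappa)-\mu(\bar G).$$

We have $w_j\le0$. This is clear if $\bar G\ge\kappa$, and otherwise $w_j=\ln(\bar T_j/\bar G)+\bar G/\kappa-1$. Moreover $w_j=0$ whenever $T_j>\bar T_j$. Thus $[T_j-\bar T_j,w_j]$ is monotone, and
$$\Theta_0\succeq_{2n+1}\sum_j[\bar T_j,w_j].$$

Now put $\tau=1/(2n\kappa)$, $y_j=\bar T_j+\tau$, $Y=\bar G+n\tau$ and $R=4n^2\kappa^3$. The hypotheses of Proposition 4.7 hold. The difference between $\sum_j[\bar T_j,w_j]$ and the left side of (4.7) is equivalent to
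$$\sum_j\big[y_j,\ \ln\bar T_j-\ln y_j-y_j/R\big]+\big[Y,\ \ln Y-\mu(\bar G)-nY/R\big].$$

These $n+1$ brackets are monotone. The derivative of $\ln\bar T_j-\ln y_j$ with respect to $y_j$ is $\tau/(\bar T_jy_j)\ge1/(4n\kappa^3)\ge1/R$. The derivative of $\ln Y-\mu(\bar G)$ with respect to $Y$ is at least $1/\kappa-n\tau=1/(2\kappa)$ when $\bar G\le\kappa$, and is $1/Y\ge1/(2n\kappa)$ otherwise. Both bounds exceed $n/R$. Proposition 4.7 completes the proof. $\square$

PROOF OF THEOREM 3.1: Part (i) follows from the block (3.2) and Proposition 4.1.

Let $\kappa>1$. Proposition 4.1 gives $m^*\ge n-1$. For a small enough $c$, this implies $m^*\ge c\,n\ln(2\kappa)$ whenever $\kappa\le k_0^2$. For larger $\kappa$, that bound follows from Proposition 4.2 with $k=\kappa$. The upper bounds follow from (4.3) and Propositions 4.3, 4.4 and 4.8. $\square$

## 5. SPECIAL AND LIMITING CASES

*Fixed trip generation.* If $\alpha=0$, the equation $|t|=E$ and the functions $t_j\ln t_j$ form an exact block with no auxiliary variable. By Proposition 4.1, the variable introduced by Safwat and Magnanti cannot be dispensed with for any $\alpha>0$.

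*A small block beyond the threshold.* Let $n=2$ and $1<\kappa\le2$. Take auxiliary variables $z_0,z_1,z_2\ge0$ and $G\ge E$, with
$$t_1=z_2+z_1/2,\qquad t_2=z_0+z_1/2,\qquad G=t_1+t_2,$$
and the objective
$$\tfrac12\big(z_0\ln z_0+z_1\ln(z_1/2)+z_2\ln z_2\big)+\Big(\frac{(G-E)^2}{2\alpha}-\tfrac12G\ln G\Big).$$
The last term is convex on $G\ge E$ because $\alpha\le2E$. For fixed $t$, the minimum occurs at $(z_0,z_1,z_2)=(t_2^2,\,2t_1t_2,\,t_1^2)/G$ and equals $f(t)$. This is the case $k=2$ of (4.4).

*No exogenous trips.* If $E=0$, an origin generates no trips when its accessibility is zero. The function (2.2) is still convex, so the model still has an equivalent convex program. However, Proposition 4.2 now applies for every $k$. No block of any finite size can predict even total trip generation within a factor of two for all $v$.

*Nonlinear trip generation.* The upper bounds used the generation function only through its continuity, the inequality $G\ge E$, and the monotonicity behind (4.3). They therefore hold whenever $G$ is a nondecreasing, $\alpha$-Lipschitz function of the logsum with $G\ge E>0$.

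## 6. SUMMARY AND CONCLUSIONS

The condition $\alpha\le E$ is not needed for STEM to be a convex optimization problem. What it governs is the size of a separable convex formulation. Under this condition, the single auxiliary variable of Safwat and Magnanti is the minimum possible. Immediately beyond it, the minimum has order $n$. For $\alpha/E\ge n$, the minimum has order $n\ln(\alpha/E)$. When this ratio also exceeds an absolute constant, tolerating a factor of two in trip generation saves at most a constant factor over exact equivalence.

These results count variables. The lower bounds concern blocks that must serve for all utility vectors, including those at which accessibility is near zero. The constants are large, and we make no claim that the block of Proposition 4.8 leads to a faster algorithm.

We have not determined the order of $m^*(n,\kappa)$ when $\kappa$ tends to infinity more slowly than every power of $n$. In that range our bounds differ by a factor of at most $O(\ln n/\ln\ln n)$. Whether $O(n\ln(2\kappa))$ auxiliary variables suffice for all $\kappa>1$ remains open.
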